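# A noise threshold for recovering metric trees through minimum spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability results for topological signatures of metric trees assume a graph whose path metric is close to the ground truth. We determine when the minimum spanning tree (MST) of noisy data reproduces the true distances, in the following model. A finite metric tree is sampled by a Poisson process of constant intensity $n$, every pairwise distance receives an independent Laplace error of scale $\sigma$, and distances in the MST are measured by counting edges. Up to logarithmic factors, the threshold is $\sigma=n^{-1/6}$. If $\sigma$ lies between $n^{-1}$ and $n^{-1/6}$, with polylogarithmic margins, then the rescaled MST distances converge uniformly to the true ones. The scaling factor is $n^{1/5}\sigma^{-4/5}$ up to logarithms, and the persistence diagram of the normalized centrality converges as well. If $\sigma\to0$ but $\sigma$ is at least a constant multiple of $n^{-1/6}$, no rescaling recovers the distances uniformly. The proofs rest on an analysis of near-critical spread-out percolation on a metric tree.

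*Keywords:* Topological data analysis; Metric trees; Minimum spanning trees; Persistent homology; Near-critical percolation

## 1. Introduction

A common way to learn a branching structure is to compute a minimum spanning tree of the data and measure distances along it. Cell trajectory inference is a prominent example [16]. Vandaele, Rieck, Saeys and De Bie [17] showed that any graph with short edges and small metric distortion gives an accurate topological signature of a metric tree. They singled out the MST as a motivating case and used it in their synthetic experiments. Their theorem leaves open whether the MST of noisy data has small distortion in the first place.

There is good reason for doubt. Once the errors exceed the spacing of the sample, the MST chooses among nearby points essentially at random. Its paths then wander back and forth, and a tree has no shortcuts to compensate. On a complete graph with independent, identically distributed weights, the MST converges to a random fractal [2].

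We show that, for independent Laplace errors on the distances, the MST nevertheless tolerates errors almost $n^{5/6}$ times the sample spacing. Beyond that level it fails.

### 1.1. Contributions

All results concern the model of Definition 1.1.

- For $n^{-1}\log^A n\le\sigma\le n^{-1/6}\log^{-A}n$, with $A$ an absolute constant, we prove that the rescaled MST recovers all distances with error at most $(n\sigma^6)^{1/10}$. The scaling factor is $n^{1/5}\sigma^{-4/5}$. Both estimates hold up to logarithms (Theorem 2.1).
- Whenever $\sigma\to0$ and $n\sigma\to\infty$, we prove that every rescaling has error at least of order $\min\{1,(n\sigma^6)^{1/5}\}$ (Theorem 3.1). Hence the exponent $1/6$ is exact.
- In the range of Theorem 2.1, we show that the bottleneck error of the signature of [17] lies between $(n\sigma^6)^{1/5}$ and $(n\sigma^6)^{1/10}$, up to logarithms (Corollaries 2.1 and 3.2).

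### 1.2. Background on the model and the signature

Throughout, $(X,d_X)$ is a fixed metric tree with finitely many edges, all of positive length, and no vertices of degree two. We call its edges *branches*, and its vertices of degree at least three *branch points*.

**Definition 1.1.** Let $P$ be a Poisson process on $X$ with intensity $n$ per unit length. For each pair of points of $P$ we observe
$$w(x,y)=d_X(x,y)+\sigma\xi_{xy},$$
where the $\xi_{xy}=\xi_{yx}$ are independent with density $e^{-|s|}/2$. Let $T$ be the MST for $w$, and let $d_T(x,y)$ be the number of edges on its path from $x$ to $y$. The *distortion* at scale $a>0$ is
$$\operatorname{dis}(a)=\max_{x,y\in P}\big|d_T(x,y)/a-d_X(x,y)\big|.$$

Negative values of $w$ are harmless, since $T$ depends only on the order of the weights.

The *eccentricity* of a point is its largest distance to another point. The *normalized centrality* is the decreasing affine function of the eccentricity with minimum $0$ and maximum $1$. We write $\mathrm{Dgm}(X)$ and $\mathrm{Dgm}(G)$ for the 0-dimensional persistence diagrams of its sublevel sets, on $X$ and on a positively weighted graph $G$. They do not change when the metric is rescaled. We write $d_{\mathrm b}$ for the bottleneck distance.

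We use the following result [17, Corollary 2.1]. If a correspondence between $X$ and the vertices of $G$ distorts distances by at most $\epsilon$, and all edges have weight at most $w_{\max}$, then
$$d_{\mathrm b}(\mathrm{Dgm}(X),\mathrm{Dgm}(G))\le\frac{\max\{\epsilon/2,w_{\max}\}+5\epsilon}{\operatorname{rad}(X)},\tag{1}$$
where $\operatorname{rad}(X)$ is the minimal eccentricity.

### 1.3. Related work

*Reconstruction from noisy distances.* The guarantees of [1,17] are deterministic and start from a bound on the metric distortion. Fefferman et al. [10] reconstruct manifolds from distances with independent errors, using a procedure designed to average the errors out. Our threshold concerns the MST, and is not a limit on all estimators.

*Spanning trees with perturbed weights.* Sealfon [15] bounds the excess weight of an MST computed after adding Laplace noise. Recent work studies the weight under semi-random corruptions [6], and the recovery of planted edges [8]. These criteria do not control distances along the tree, which a single exchange of edges can alter completely.

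*Geometry of random MSTs.* On the complete graph, the MST has diameter of order $n^{1/3}$ [3] and a fractal scaling limit [2]. The same holds on random 3-regular graphs [4]. A planar scaling limit, for the embedded tree, is constructed in [11]. Our factor $n^{1/5}\sigma^{-4/5}$ equals $n$ at $\sigma=1/n$ and $n^{1/3}$ at the threshold. We know of no earlier result on MST distances between these regimes. The division of Kruskal's algorithm into time slices in Section 2.3 follows [3].

*Spread-out percolation.* The closest probabilistic work is due to Lalley [12]. He found that critical one-dimensional epidemics with $N$ individuals per site depart from branching random walks after $N^{2/5}$ generations, at distance $N^{1/5}$. The same scales appear here. To treat the MST, we must control all clusters across the whole range of percolation parameters, including near leaves and branch points.

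Lemma 2.1 adapts the fluctuation argument of Aizenman, Kesten and Newman [5], made quantitative by Cerf [7]. Lemma 2.2 is a change of measure in the spirit of [9,12].

## 2. Metric trees through minimum spanning trees

Let $(Y,d)$ be $X$ with all distances divided by $\sigma$, and put
$$L=1/\sigma,\qquad N=n\sigma,\qquad \ell=N^{1/5},\qquad\text{so that}\qquad \ell/L=(n\sigma^6)^{1/5}.$$
The sample has intensity $N$ on $Y$. Give each pair the *label* $\tau(x,y)=Ne^{w(x,y)/\sigma}$. This does not change $T$, and given the points,
$$\mathbb P(\tau(x,y)\le t)=t\,k(x,y)/N\quad(0\le t\le N),\qquad k(x,y)=\tfrac12e^{-d(x,y)}.\tag{2}$$

For $W\subseteq Y$, let $G_t(W)$ be the graph on $P\cap W$ formed by the pairs with label at most $t$. Its components are called *clusters*. Let $T_W$ be the MST of $P\cap W$. We use two standard facts:

- The path of $T_W$ between two points of a cluster of $G_t(W)$ stays in that cluster and has labels at most $t$.
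- Every edge of $T$ with both ends in $W$ belongs to $T_W$.

Our plan is to show that, up to logarithms, paths of $T$ backtrack by at most $\ell$ and use at most $\ell^2$ edges to advance by $\ell$. When $L\gg\ell$, a law of large numbers then applies.

**Conventions.** Put $\Lambda=\lceil\log^2n\rceil$. In this section we assume $\Lambda^B\le\ell\le L/\Lambda^B$ for a sufficiently large absolute constant $B$. The symbol $\Lambda^*$ denotes a power of $\Lambda$ whose exponent may change from line to line, but depends on neither $B$ nor $X$. Constants $c>0$ and $O(\cdot)$ may depend on $X$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. Our bounds are uniform in their deterministic parameters, so we may intersect polynomially many such events. Set
$$\varepsilon_0=(\Lambda/\ell)^2,\qquad t_0=1+\varepsilon_0,\qquad R=\Lambda^{40}\ell .$$

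An *interval* is a segment within a branch. A *window* is either an interval of length at least $R$, or a *star*: the union of the intervals of some common length at least $R$ issuing from a branch point. These intervals are the *legs* of the star. An interval window is its own only leg. We write $|W|$ for total length.

By Poisson tail bounds and (2), the following hold w.o.p., and we assume them from now on:

- Every unit interval contains between $N/2$ and $2N$ points, and every interval of length $1/N$ contains at most $\Lambda$.
- All edges with label at most $\Lambda$ have length at most $\Lambda$.
- $G_\Lambda(W)$ is connected, for $W=Y$ and for any given window $W$.

For the last claim, note that the points in an interval of length two span a supergraph of an Erdős–Rényi graph with edge probability $c\Lambda/N$.

### 2.1. Basic estimates for clusters

For a cluster $C$ at time $t$, define
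$$u_C(x)=\frac1N\sum_{y\in C}k(x,y),\qquad\theta_C(x)=1-\prod_{y\in C}\Big(1-\frac{t\,k(x,y)}N\Big).$$
The *density* $u_C$ is additive in $C$. It satisfies $u_C=O(1)$ and $u_C(x)\le e^{d(x,y)}u_C(y)$. All times considered below lie in $[c,\Lambda]$, so
$$cu_C\le1-e^{-tu_C}\le\theta_C\le tu_C .$$

Let $K$ be the integral operator with kernel $k$ on the set $W$ under consideration. Along each branch, $u_C-u_C''=N^{-1}\sum_{y\in C}\delta_y$. At the center or an endpoint $v$ of a window $W\supseteq C$, the outgoing derivatives of $u_C$ sum to $(2-\deg v)u_C(v)$, with degrees taken in $W$. Integration by parts gives
$$\frac1N\sum_{y\in C}f(y)=\mathcal E(f,u_C),\qquad \mathcal E(f,g):=\int_W(f'g'+fg)+\sum_v(2-\deg v)f(v)g(v).\tag{3}$$
Likewise, $\mathcal E(f,Kg)=\int fg$.

We compute expectations by the Mecke formula [13]. On the line, $\int k(0,y)e^{\lambda y}dy=(1-\lambda^2)^{-1}$ for $0<\lambda<1$. Hence, on an interval $W$ with constant intensity $N\rho\le N$, the expected number of paths of $G_t(W)$ with $m$ edges and endpoints at least $s$ apart is at most
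$$2N|W|\Big(\frac{t\rho}{1-\lambda^2}\Big)^me^{-\lambda s}.\tag{4}$$

In this subsection, $W$ is a deterministic union of $O(1)$ intervals. A function $\varphi:W\to[0,1]$ is *simple* if each superlevel set is a union of $O(1)$ intervals.

**Lemma 2.1.** *W.o.p., the following hold for all $t\in[c,\Lambda]$, all clusters $C$ of $G_t(W)$, and all other clusters $C'$.*

*(a) If $\varphi$ is simple and $\mu=N\int\varphi\theta_C$, then $\sum_{y\in C}\varphi(y)=\mu+O(\Lambda\sqrt{\mu+1})$.*

*(b) If $I\subseteq W$ is an interval and $\mu=N\int_I\theta_C$, then $N\int_I\theta_C\theta_{C'}=O(\Lambda\sqrt{\mu+1})$.*

*(c) If $u_{C'}\ge\gamma$ on such an interval $I$, with $0<\gamma\le1$, then $|C\cap I|+N\int_Iu_C=O(\Lambda^2/\gamma^2)$.*

**Proof.** Fix $t$, allow an intensity $N\rho$ with $0\le\rho\le1$, and add a root $x$. The cluster of $x$ consists of $x,y_1,\dots,y_j$, with a specified connected edge set, with probability density
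$$\frac1{j!}\prod_{i=1}^jN\rho(y_i)\cdot\mathbb P(\text{that edge set})\cdot\exp\Big(-N\int\rho\,\theta_C\Big).$$
This is the usual cluster formula for the random connection model [14]. The last factor says that no other point attaches to $C$. Replacing $\rho$ by $\rho f$, for bounded $f>0$, multiplies the density by
$$\prod_{y\in C\setminus\{x\}}f(y)\cdot\exp\Big(-N\int(f-1)\rho\,\theta_C\Big).\tag{5}$$
Thus (5) has expectation one.

Take $f=e^{\lambda\mathbf 1_I}$ with $|\lambda|\le1$, and put $Z=|(C\setminus\{x\})\cap I|$ and $\mu=N\int_I\rho\theta_C$. By Markov's inequality, $\lambda(Z-\mu)\le\lambda^2\mu+\Lambda$ except with probability $e^{-\Lambda}$. Apply this to all $\lambda=\pm2^{-j}$ with $0\le j\le\Lambda$, and select $|\lambda|$ of order $(\mu+1)^{-1/2}$. This gives
$$|C\cap I|=\mu+O(\Lambda\sqrt{\mu+1}).\tag{6}$$
By the Mecke formula, (6) holds w.o.p. for all clusters.

Given the cluster $C'$ of another root, the remaining points form a Poisson process of intensity $N(1-\theta_{C'})$ with independent labels. So (6) holds for $C$ both with $\rho=1$ and with $\rho=1-\theta_{C'}$. Subtracting gives (b), for fixed $t$ and $I$.

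Now take a union bound over endpoints in a grid of mesh $1/N$ and times in a grid of mesh $\exp(-\log^{3/2}n)$. W.o.p. no cell of the time grid contains two labels, so each $G_t$ equals the graph at an adjacent grid time. Rounding changes all terms by $O(\Lambda)$. Hence (6) and (b) hold for all $t$ and $I$.

Integrating (6) over the superlevel sets of $\varphi$ and using Jensen's inequality gives (a). Under the hypothesis of (c), part (b) gives $\gamma\mu=O(\Lambda\sqrt{\mu+1})$, and (c) follows from (6). □

**Lemma 2.2.** *Fix $t\le\Lambda$, a function $\eta:W\to[0,1/2]$, a number $H\ge0$, and a class of paths specified by the positions of their vertices. Let $\nu$ be the expected number of these paths in $G_t(W)$ under the intensity $N(1-\eta)$. Under the intensity $N$, the probability that such a path lies in a cluster with $\sum_{y\in C}\eta(y)^2\le H$ is at most $e^H\sqrt{N|W|\nu}$.*

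*In particular, if $\|t\sqrt{1-\eta}\,K\sqrt{1-\eta}\|\le1-\gamma$ on $L^2(W)$, then w.o.p. these clusters contain no path with more than $2(H+\Lambda)/\gamma$ edges.*

**Proof.** Let $\mathbb P_x$ and $\mathbb P_x^\pm$ be the laws of the cluster of $x$ under the intensities $N$ and $N(1\pm\eta)$. By (5),
$$d\mathbb P_x=\prod_{y\in C\setminus\{x\}}(1-\eta(y)^2)^{-1/2}\sqrt{d\mathbb P_x^+\,d\mathbb P_x^-}.$$
The product is at most $e^H$ on the clusters in question. By Cauchy–Schwarz, the probability that the cluster of $x$ is of this kind and contains a path of the class starting at $x$ is at most
$$e^H\,\mathbb P_x^-(\text{such a path starts at }x)^{1/2}.$$
Integrate against $N\,dx$ and use Cauchy–Schwarz again. For the last claim, paths with $m$ edges have $\nu\le N|W|(1-\gamma)^m$. □

For the next lemma, a *pattern* consists of $O(1)$ clusters of $G_t(W)$ and a sequence of at most $m+1$ points outside them, whose positions satisfy some prescribed condition.

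**Lemma 2.3.** *Let $t<t'\le\min\{\Lambda,t(1+1/m)\}$. If w.o.p. no pattern has its sequence forming a path of $G_t(W)$, then w.o.p. no pattern has its sequence forming a path of $G_{t'}(W)$.*

**Proof.** Condition on $P$ and fix a root for each cluster. Reveal these clusters at time $t$, and then the edges of $G_{t'}(W)$ among the other points. By (2), the labels of these edges are independent and uniform on $[0,t']$. Any chosen path with at most $m$ of these edges therefore lies in $G_t(W)$ with probability at least $(t/t')^m\ge1/e$. Finally, w.o.p. there are only polynomially many choices of roots. □

**Lemma 2.4.** *For each fixed $t\in[c,2]$, the following hold w.o.p.*

*(a) Let $\varphi$ be simple, with $\Phi=\int\varphi\ge c$ and $tK\varphi\le(1+\varepsilon)\varphi$, where $1/N\le\varepsilon\le1$. Then every cluster satisfies*
$$\sum_{y\in C}\varphi(y)=O\big(\varepsilon N\Phi+(\Lambda N\Phi)^{2/3}\big).$$

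*(b) Let $W$ be an interval. For every interval $J\subseteq W$ with $|J|\ge6\Lambda$ and $t\le1+(\Lambda/|J|)^2$, every cluster with points on both sides of $J$ has at least $c(|J|/\Lambda)^4$ points in $J$.*

**Proof.** (a) We have $\theta_C+\theta_C^2/2\le-\log(1-\theta_C)\le(1+t/N)tu_C$. Multiply by $N\varphi$ and integrate. With $\mu=N\int\varphi\theta_C$, Cauchy–Schwarz and Lemma 2.1(a) give
$$\mu+\frac{\mu^2}{2N\Phi}\le(1+O(\varepsilon))\sum_{y\in C}\varphi(y)\le(1+O(\varepsilon))\big(\mu+O(\Lambda\sqrt{\mu+1})\big).$$
The claim follows.

(b) Shrink $J$ to have integer endpoints, so that there are polynomially many choices. Put $s=|J|\ge4\Lambda$ and $\varepsilon=(\Lambda/s)^2$. The cluster contains a path of $G_t(J)$ with endpoints at least $s/2$ apart.

Apply Lemma 2.2 on $J$ with $\eta=2\varepsilon$ and $H=4$. Since $t(1-\eta)\le1-\varepsilon$, summing (4) over $m$ with $\lambda^2=\varepsilon/2$ gives $\nu\le n^{O(1)}e^{-c\Lambda}$. So w.o.p. the cluster of such a path in $G_t(J)$ has more than $\varepsilon^{-2}$ points. □

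### 2.2. Giant clusters

We construct dense clusters by showing that intermediate densities cannot occur, and then running time backwards.

For $t\ge t_0$, put $\varepsilon=\min\{t-1,1\}$. The *core* of a leg consists of its points at distance at least $1/(3\sqrt\varepsilon)$ from both of its ends.

**Lemma 2.5.** *Let $W$ be a window. W.o.p., for all $t\in[t_0,\Lambda]$ and every leg, some cluster of $G_t(W)$ has density at least $c\varepsilon$ throughout the core of that leg.*

We call such a cluster a *leg giant*.

**Proof.** Identify the leg with $[0,b]$. Put $\beta=\varepsilon/4$ and $r=\pi\sqrt{2/\varepsilon}$, and let $u=u_C$ for any cluster $C$. Where $u\le\beta$, we have $\theta_C\ge(1+\varepsilon/2)u$.

Suppose that $u\le\beta$ on $J=[x_-,x_+]$, with $|J|\le2r$. Let $\varphi:J\to[0,1]$ be concave and vanish at the endpoints. The error in Lemma 2.1(a), divided by $N$, is $O(\Lambda^{3/2}\varepsilon^{1/4}N^{-1/2})$. Since $\varepsilon\ge\varepsilon_0$, this is $O(\varepsilon^{3/2}/\Lambda)$. Thus
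$$-\int_J\varphi u''\ge\frac\varepsilon2\int_J\varphi u-O(\varepsilon^{3/2}/\Lambda).$$
Two choices of $\varphi$, followed by integration by parts, give the following.

1. Tent functions show that $u$ is at least its chord over $J$, minus $O(\varepsilon/\Lambda)$.
2. If $|J|=r$, the function $\sin(\pi(x-x_-)/r)$ shows that $u(x_-)+u(x_+)=O(\varepsilon/\Lambda)$.

Let $z\in[r,b-r]$ with $u(z)<\beta$. If $u\le\beta$ on $[z-r,z]$ or on $[z,z+r]$, then $u(z)=O(\varepsilon/\Lambda)$ by the second statement. Otherwise $u$ reaches $\beta$ within distance $r$ on both sides, and $u(z)\ge\beta-O(\varepsilon/\Lambda)$ by the first. By continuity, either $u<\beta/4$ throughout $[r,b-r]$, or $u>3\beta/4$ throughout. Call $C$ *high* in the second case.

At $t=\Lambda$ the only cluster is high, because every unit interval has at least $N/2$ points. As $t$ decreases, $\beta$ does not increase, and edges disappear one at a time. When a high cluster splits in two, one piece has $u(b/2)>3\beta/8$ and is therefore high. So a high cluster exists down to time $t_0$.

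For this cluster, apply the first statement on the components of $\{u<3\beta/4\}$ in $[0,r]$. It gives $u(z)\ge3\beta z/(4r)-O(\varepsilon/\Lambda)$ for $z\in[0,r]$. The other end is symmetric. □

Near a branch point, percolation occurs earlier. For a star with center $v$ of degree $\Delta$, put
$$\alpha=1-2/\Delta,\qquad t_v=1-\alpha^2,\qquad t_1=t_v(1+\Lambda N^{-1/3}),\qquad t_2=\tfrac{21}{20}t_v\le\tfrac{14}{15},$$
and let $\zeta=\min\{t/t_v-1,1/20\}$. On the star with infinite legs, $\varphi_v=e^{-\alpha d(v,\cdot)}$ satisfies $K\varphi_v=\varphi_v/t_v$. On a star window we therefore have $K\varphi_v\le\varphi_v/t_v$, and $\|K\|\le1/t_v$ by the Schur test.

**Lemma 2.6.** *Let $W$ be a star. W.o.p., every cluster at every time $t\in[t_1,t_2]$ satisfies*
$$|C|=O(Nu_C(v)+\Lambda^2).\tag{7}$$
*Moreover, for all $t\in[t_1,\Lambda]$, some cluster has $u_C(v)\ge c\zeta$.*

We call the latter cluster a *central giant*.

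**Proof.** Direct integration gives $N\int_Wu_C\le|C|+(\Delta-2)Nu_C(v)$. Since $\theta_C\le\frac{14}{15}u_C$ for $t\le t_2$, Lemma 2.1(a) with $\varphi=1$ gives (7).

Now let $t\ge t_1$. Define $\alpha'>0$ by $1-\alpha'^2=t_v(1+\zeta/2)$, and set
$$\psi=\big(e^{-\alpha'd(v,\cdot)}-1+\alpha'/\alpha\big)_+ .$$
Its support has radius $O(\log(1/\zeta))$. On the legs, $\psi-\psi''\le(1-\alpha'^2)\psi$ as distributions. The outgoing derivatives at $v$ sum to $(2-\Delta)\psi(v)$. By (3),
$$\sum_{y\in C}\psi(y)\le t_v(1+\zeta/2)\,N\!\int\psi u_C .$$

Suppose that $u_C(v)\le c_1\zeta$, for a small constant $c_1$. Then $u_C\le\zeta/4$ on the support of $\psi$. For $t\le t_2$ this follows from (7) and $u_C\le|C|/N$. For $t\ge t_2$ it holds because the support has bounded radius. Consequently $\theta_C\ge t_v(1+3\zeta/4)u_C$ on the support.

With $\mu=N\int\psi\theta_C$, we obtain $\sum_{y\in C}\psi(y)\le(1-\zeta/5)\mu$. Lemma 2.1(a) then gives $\mu=O(\Lambda^2/\zeta^2)$. Since $\mu\ge cNu_C(v)$ and $\zeta^3\ge\Lambda^3/N$, it follows that $u_C(v)=O(\zeta/\Lambda)$.

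Thus $u_C(v)$ never lies in $[c_1\zeta/2,c_1\zeta]$. At time $\Lambda$ the only cluster lies above this range. Running time backwards as in Lemma 2.5 completes the proof. □

### 2.3. The length of paths in a window

**Proposition 2.1.** *If $W$ is a window with $|W|\le\Lambda^*\ell$, then w.o.p. every path of $T_W$ has at most $\Lambda^*\ell^2$ edges.*

**Proof.** The *starting time* is $t_0$ for an interval and $t_1$ for a star. From then on, let $S_t$ be the union of a central giant, if $W$ is a star, and one giant for each leg, if $t\ge t_0$. Put
$$\gamma(t)=\max\big\{\ell^{-2},\min\{1,|t-1|,|t-t_v|\}\big\},$$
omitting $|t-t_v|$ for an interval. We first prove two claims.

**(A)** At the starting time, w.o.p. all paths of $G_t(W)$ have at most $\Lambda^*\ell^2$ edges.

**(B)** There is $m(t)=\lceil\Lambda^*/\gamma(t)\rceil$ such that, for each fixed $t$ between the starting time and $\Lambda$, w.o.p. no path of $G_t(W)$ with $m(t)$ edges avoids $S_t$. This holds for every choice of the giants.

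*Stars at times $t\le t_2$.* At time $t_1$, Lemma 2.4(a) gives $Nu_C(v)\le\sum_{y\in C}\varphi_v(y)=O(\Lambda^3/\zeta^2)$ for every cluster. At any time in $[t_1,t_2]$, Lemma 2.1(c) on a unit interval at $v$ gives $Nu_C(v)=O(\Lambda^2/\zeta^2)$ for every cluster outside $S_t$. In both cases $|C|\le\Lambda^*/\zeta^2$, by (7). Lemma 2.2 with $\eta=2\zeta$ then bounds the paths of $C$ by $\Lambda^*/\zeta$.

*The remaining cases.* For an interval, let $W'=W$. For a star, let $W'$ be $W$ minus the ball around $v$ whose radius $r_0$ satisfies $\tanh r_0=\alpha$. Direct integration gives $\int_{W'}k(x,y)\,dy\le1$ for $x\in W'$. Also $\int_0^{r_0}(f'^2+f^2)\ge\tanh(r_0)f(0)^2$, so
$$\mathcal E(f,f)\ge\int_{W'}(f'^2+f^2).\tag{8}$$

For $t\ge t_2$, the central giant has density at least $c$ on the removed ball. By Lemma 2.1(c), a path avoiding $S_t$ visits this ball $O(\Lambda^2)$ times. It therefore suffices to bound its subpaths in $W'$. Let $c_0$ be a small constant. There are four cases.

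*Case 1: $t\le1-\varepsilon_0$.* Lemma 2.2 on $W'$ with $\eta=0$ gives the bound $2\Lambda/(1-t)$.

*Case 2: $|t-1|\le\varepsilon_0$.* By Lemma 2.4(a) with $\varphi=1$, all clusters of $G_{t_0}(W')$ have at most $\Lambda^*\ell^4$ points. Lemma 2.2 with $\eta=2\varepsilon_0$ bounds all their paths by $\Lambda^*\ell^2$. This also proves (A) for intervals.

*Case 3: $t=1+\varepsilon$ with $\varepsilon_0<\varepsilon\le c_0$.* Let $\eta=9\varepsilon$ on the cores and $\eta=0$ on the rest $F$ of $W'$. By Lemma 2.1(c), clusters outside $S_t$ have $\sum_{y\in C}\eta(y)^2=O(\Lambda^2)$.

Put $h=1/(3\sqrt\varepsilon)$. Translating each piece of $F$ by $h$ into the core, and using $f(x)^2\le2f(x+h)^2+2h\int_x^{x+h}f'^2$, we get
$$\int_Ff^2\le2\int_{W'\setminus F}f^2+2h^2\int_{W'}f'^2 .$$
Together with (8), this yields
$$(1+\varepsilon)\int_{W'}t(1-\eta)f^2\le\int_{W'}f^2+3\varepsilon\int_Ff^2-6\varepsilon\int_{W'\setminus F}f^2\le\mathcal E(f,f).$$
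Apply this to $f=K(\sqrt{1-\eta}\,g)$, where $g$ is the top eigenfunction of the operator in Lemma 2.2 on $W'$, extended by zero to $W$. It shows that this operator has norm at most $1/(1+\varepsilon)$. The lemma gives the bound $O(\Lambda^2/\varepsilon)$.

*Case 4: $t>1+c_0$.* Each leg giant now has density at least $c$ on its entire leg. By Lemma 2.1(c), clusters outside $S_t$ have $O(\Lambda^2)$ points.

This proves (A) and (B).

*Time slices.* Let $s_0$ be the starting time, and set
$$s_{j+1}=\min\{\Lambda,\ s_j(1+1/m(s_j))\}.\tag{9}$$
Since $\gamma$ is 1-Lipschitz and $\int_c^\Lambda dt/\gamma(t)=O(\Lambda)$, this sequence reaches $\Lambda$ in at most $\Lambda^*$ steps. By (B) and Lemma 2.3, w.o.p. no path of $G_{s_{j+1}}(W)$ with $m(s_j)$ edges avoids $S_{s_j}$.

A path of $T_W$ meets each cluster in a subpath, and each $S_t$ consists of $O(1)$ clusters. Its vertices in $S_{s_{j+1}}\setminus S_{s_j}$ thus form $O(1)$ paths of $G_{s_{j+1}}(W)$ that avoid $S_{s_j}$. There are $O(m(s_j))\le\Lambda^*\ell^2$ such vertices. Those in $S_{s_0}$ are bounded by (A). Since $S_\Lambda=P\cap W$, summing over $j$ completes the proof. □

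### 2.4. Paths do not backtrack far

A path or cluster of $G_t(W)$ *crosses* an interval $W$ if it comes within $\Lambda$ of both ends.

**Lemma 2.7.** *Let $W$ be an interval of length $R$. For each fixed $t\le\Lambda$, w.o.p. at most one cluster crosses $W$. None does if $t\le1-\varepsilon_0$, and none other than the leg giant does if $t\ge t_0$.*

**Proof.** For $t\le1-\varepsilon_0$, sum (4) over $m$ with $\lambda^2=\varepsilon_0/2$.

Let $t\ge t_0$. By Lemma 2.1(c), a cluster other than the giant has $O(\Lambda^2/\varepsilon^2)$ points in the middle half of $W$. If $\varepsilon\le1/36$, Lemma 2.4(b), on disjoint intervals of length $\Lambda/\sqrt\varepsilon\le\ell$, shows that a crossing cluster has at least $c\Lambda^{40}/\varepsilon^2$ points there. If $\varepsilon>1/36$, it has at least $cR/\Lambda$ points there, since edges have length at most $\Lambda$. Either way it must be the giant.

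It remains to treat $|t-1|\le\varepsilon_0$. Suppose that distinct clusters $C$ and $C'$ both cross. Regard $W$ as a subset of $\mathbb R$, and extend $u=u_C$ to $\mathbb R$ by its formula. Divide $W$ into $\Lambda^{40}$ blocks of length $\ell$. Let $M_i=u(z_i)$ be the maximum of $u$ on block $i$. Lemma 2.4(b), on the middle half of the block, gives
$$M_i\ge c\Lambda^{-4}\ell^{-2}.\tag{10}$$

Put $s=\ell/\Lambda^3$. We claim that $u>M_i/2$ throughout $[z_i-s,z_i]$ or throughout $[z_i,z_i+s]$. Otherwise $z_i$ lies in an interval of length at most $2s$ with $u\le M_i/2$ at both ends. Let $M\ge M_i$ be the maximum of $u$ on this interval. Test $-u''$ against the tent function peaked at a maximizer. Lemma 2.1(a) and $\theta_C\le(1+\varepsilon_0)u$ give
$$M/2=O\big(\varepsilon_0s^2M+\Lambda s^{3/2}\sqrt{M/N}\big)=O(\Lambda^{-3/2}M),$$
where we used (10). This is impossible, which proves the claim.

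The interval provided by the claim lies within $\Lambda$ of $W$, because $u$ decays exponentially outside $W$. Its middle half $J_i$ therefore has points of $C'$ on both sides. By Lemma 2.4(b), $N\int_{J_i}\theta_{C'}\ge c\ell^4/\Lambda^{16}$.

The intervals $J_i$ have bounded overlap. With $\Sigma=\sum_iM_i$, Lemma 2.1(b) gives
$$c\,\Sigma\,\ell^4/\Lambda^{16}\le N\int_W\theta_C\theta_{C'}=O\big(\Lambda\sqrt{N\ell\Sigma}\big).$$
Hence $\Sigma=O(\Lambda^{34}\ell^{-2})$. But (10) gives $\Sigma\ge c\Lambda^{36}\ell^{-2}$, a contradiction. □

**Proposition 2.2.** *There is $R_1=\Lambda^*\ell$ such that, w.o.p., every path of $T$ stays within $R_1$ of the geodesic in $Y$ between its endpoints.*

**Proof.** Let $m_0=\Lambda^*\ell^2$ be the bound in (A) for intervals of length $R$. Divide $(1-\varepsilon_0,t_0]$ into at most $\Lambda^*$ slices $(t,t']$ with $t'/t\le1+1/m_0$. Divide $(t_0,\Lambda]$ by the times (9) for such intervals. In total there are $q\le\Lambda^*$ slices. We first show the following.

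**(C)** Given a slice $(t,t']$ and $\Lambda$ disjoint intervals of length $R$, w.o.p. one of these intervals, $W$, has a cluster of $G_t(W)$ that meets every crossing path of $G_{t'}(W)$.

If $t\ge t_0$, the giant works in every interval. Indeed, by Lemma 2.3, claim (B) excludes avoiding paths with at least $m(t)$ edges, and Lemma 2.7 excludes shorter avoiding paths that cross.

Suppose that $t'\le t_0$. By (A), all paths have at most $m_0$ edges. By Lemmas 2.7 and 2.3, a crossing cluster at time $t$, if there is one, meets every crossing path at time $t'$. So it suffices to find an interval that is either crossed at time $t$ or not crossed at time $t'$.

Let $p(t)$ be the crossing probability. As in Lemma 2.3, $p(t)\ge p(t')/e-o(1)$. Each interval therefore has the required property with probability $1-p(t')+p(t)\ge1/3$. Disjoint intervals are independent, which proves (C).

Tile each branch by intervals of length $R$, leaving a shorter remainder. Assume (C) for every slice and every run of $\Lambda$ consecutive tiles, and assume that no tile is crossed at time $1-\varepsilon_0$. Put $Q=q(\Lambda+1)$ and $R_1=2(Q+3)R$.

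Suppose that a path of $T$ has a vertex $z$ farther than $R_1$ from the geodesic between its endpoints. Since branches are longer than $R_1$, there are consecutive tiles $W_1,\dots,W_Q$, ordered from $z$, that separate $z$ from this geodesic.

Follow the path from $z$ in both directions, each until it first gets past $W_i$, and call the resulting subpath $\pi_i$. It contains two crossings of $W_i$, one on each side of $z$. The largest label $\tau_i$ on $\pi_i$ is nondecreasing in $i$ and lies in $(1-\varepsilon_0,\Lambda]$. Hence some slice $(t,t']$ contains $\Lambda+1$ consecutive values $\tau_i$.

Apply (C) to the last $\Lambda$ of the corresponding tiles. For some $i$ with $\tau_{i-1},\tau_i\in(t,t']$, both crossings of $W_i$ meet one cluster of $G_t(W_i)$. The path of $T$ between the two meeting points then has labels at most $t$. But it contains $\pi_{i-1}$, whose largest label exceeds $t$. This is a contradiction. □

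### 2.5. A recovery theorem for metric trees

**Theorem 2.1.** *There is an absolute constant $A$ with the following property. In the model of Definition 1.1, suppose that*
$$n^{-1}\log^An\le\sigma\le n^{-1/6}\log^{-A}n .$$
*Then there are numbers $a_n$, depending only on $n$ and $\sigma$, such that for large $n$*
$$\log^{-A}n\le\frac{a_n}{n^{1/5}\sigma^{-4/5}}\le\log^An,$$
*and w.o.p.*
$$\operatorname{dis}(a_n)\le(n\sigma^6)^{1/10}\log^{A/2}n .$$
*In particular, $\operatorname{dis}(a_n)\to0$ in probability.*

**Proof.** For large $A$, the standing assumption of this section holds. Put $R_2=10R_1$.

*Nearby points.* Suppose that $d(x,y)\le15R_2$. By Proposition 2.2, the path of $T$ from $x$ to $y$ lies in one of polynomially many deterministic windows $W$ of length $O(R_2)$. It is then a path of $T_W$. By Proposition 2.1, w.o.p. all such pairs satisfy
$$d_T(x,y)\le D:=\Lambda^*\ell^2.\tag{11}$$

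*Local increments.* Consider a branch with either orientation, and let $p_i$ be the first sample point after position $iR_2$. Whenever $V_i=[(i-2)R_2,(i+2)R_2]$ fits in the branch, define
$$Z_i=d_{T_{V_i}}(p_{i-1},p_{i+1})-d_{T_{V_i}}(p_{i-1},p_i).$$
Set $Z_i=0$ if this is undefined or exceeds $D$ in absolute value. W.o.p. this never happens, and $d_{T_{V_i}}$ may be replaced by $d_T$.

The $Z_i$ have a common law that depends only on $n$ and $\sigma$. Those in one residue class modulo four are independent. Put $\kappa=\mathbb EZ_i/R_2$, so that $|\kappa|\le D/R_2$. By Hoeffding's inequality, w.o.p. every sum of consecutive $Z_i$ is within $\Lambda D\sqrt{L/R_2}$ of its mean.

*Arbitrary points.* Given $x,y\in P$, orient the branches of their geodesic from $x$ to $y$. Let $x=z_0,z_1,\dots,z_j=y$, where the intermediate terms are the points $p_i$ on the geodesic at distance at least $3R_2$ from $x$, $y$ and all branch points. Consecutive terms are at most $15R_2$ apart. If $j\ge2$, they are also at least $R_2/2$ apart.

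By Proposition 2.2, the paths of $T$ from $z_0$ to $z_{i-1}$ and from $z_i$ to $z_{i+1}$ are disjoint. In a tree, this implies
$$d_T(z_0,z_{i+1})-d_T(z_0,z_i)=d_T(z_{i-1},z_{i+1})-d_T(z_{i-1},z_i).$$
Sum over $i$. Apart from $O(1)$ terms, which are bounded by (11), the right-hand sides form $O(1)$ runs of consecutive local increments. Since $d(x,y)=jR_2+O(R_2)$, we conclude that
$$\max_{x,y\in P}|d_T(x,y)-\kappa\,d(x,y)|\le\Lambda^*\ell^{3/2}L^{1/2}.\tag{12}$$

*The size of $\kappa$.* We already have $\kappa\le\Lambda^*\ell$. For a lower bound, apply Lemma 2.5 at time $t_0$ to a whole branch $W$. The giant has points $x$ and $y$ within $\Lambda$ of the positions $|W|/4$ and $3|W|/4$. The path of $T$ between them has labels at most $t_0$, and it stays in $W$ by Proposition 2.2.

Use (4) with $\lambda^2=\varepsilon_0$ and $s=|W|/3$. It shows that w.o.p. this path has more than $s/(6\sqrt{\varepsilon_0})\ge cL\ell/\Lambda$ edges. Since $L/\ell\ge\Lambda^B$, the error in (12) is of smaller order. Therefore $\kappa\ge c\ell/\Lambda$.

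Set $a_n=\kappa L$, and note that $\ell L=n^{1/5}\sigma^{-4/5}$. Dividing (12) by $a_n$ gives
$$\operatorname{dis}(a_n)\le\Lambda^*\sqrt{\ell/L}=\Lambda^*(n\sigma^6)^{1/10}.$$
The theorem follows for every sufficiently large $A$. □

**Remark 2.1.** The same factor $a_n$ applies on every branch. Computing the normalized centrality of $T$ requires no knowledge of $a_n$ or $\sigma$.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, w.o.p.*
$$d_{\mathrm b}(\mathrm{Dgm}(X),\mathrm{Dgm}(T))=O\big((n\sigma^6)^{1/10}\log^{A/2}n\big).$$

**Proof.** Give each edge of $T$ the weight $1/a_n$. The pairs $(x,p)\in X\times P$ with $d_X(x,p)\le\sigma$ form a correspondence of distortion at most $\operatorname{dis}(a_n)+2\sigma$. Both $\sigma$ and $1/a_n$ are at most $\sqrt{\ell/L}$. Now apply (1). □

## 3. Sharpness of the threshold

We now show that paths of $T$ do backtrack over distances of order $\min\{\ell,L\}$. The standing assumption of Section 2 is not needed for the next theorem.

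**Theorem 3.1.** *In the model of Definition 1.1, suppose that $\sigma\to0$ and $n\sigma\to\infty$. For every sufficiently small $\delta>0$ and all large $n$, with probability at least $1-O(\delta^2)$,*
$$\inf_{a>0}\operatorname{dis}(a)\ge\frac\delta2\min\{1,(n\sigma^6)^{1/5}\}.$$

**Proof.** Put $r=\lfloor\delta\min\{\ell,L\}\rfloor$, $m=r^2$ and $t=1-1/m$. Note that $r\to\infty$. Fix a branch $E=[0,b]$ of $Y$.

A *hairpin* is a path $x_0,\dots,x_{2m}$ of $G_t(E)$ that starts in the middle third of $E$, stays within $3r$ of $x_0$, and satisfies
$$x_m-\max\{x_0,x_{2m}\}\ge r.$$
It is *good* if none of its edges lies on a cycle of $G_t(Y)$.

A good hairpin is a path of $T$, so $d_T(x_0,x_m)+d_T(x_m,x_{2m})-d_T(x_0,x_{2m})=0$. The same expression for $d_X$ is at least $2r\sigma$. One good hairpin thus forces $\operatorname{dis}(a)\ge2r\sigma/3$ for every $a$, which implies the stated bound.

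Let $Z_0$ count the hairpins and $Z$ the good ones. By the Mecke formula and Donsker's theorem, $\mathbb EZ_0\ge cNL$.

*Most hairpins are good.* Insert a hairpin at given positions. If it is not good, two of its vertices are joined by a path that uses none of its edges and none of its other vertices. On the line,
$$\sum_{j\ge1}t^jk^{*j}(x)=\frac{tr}2e^{-|x|/r}.$$
So the expected number of such paths inside $E$ is $O(m^2r/N)=O(\delta^5)$.

For paths that leave $E$, we dominate the exploration from a vertex by a branching random walk, in which a particle at $x$ has Poisson offspring of intensity $k(x,\cdot)$. Let $p(x)$ be the probability that this process, started at $x$, has a particle outside $E$. Put $U=\int_Yk(\cdot,y)p(y)\,dy$, so that $U=O(1)$. On $E$ we have $p=1-e^{-U}$, and hence
$$U''=U-1+e^{-U}\ge cU^2.$$
The function $V(x)=(6/c)\big(x^{-2}+(b-x)^{-2}\big)$ satisfies $V''\le cV^2$ and blows up at both ends. The maximum principle gives $U\le V$. For small $\delta$, it follows that $p(x_i)=O(L^{-2})$ for every $i$. The total contribution is $O(m/L^2)=O(\delta^2)$.

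We conclude that $\mathbb EZ\ge(1-O(\delta^2))\,\mathbb EZ_0$.

*The second moment.* Vertex-disjoint pairs contribute at most $(\mathbb EZ_0)^2$ to $\mathbb EZ^2$. Let $Z_1$ count the ordered pairs of good hairpins that share a vertex, including equal pairs. Since their edges lie on no cycle, two such hairpins intersect in a common subpath.

Given the first hairpin, there are $O(m^2)$ choices for this subpath, and $O(m)$ choices for its position and direction in the second. Each remaining vertex of the second contributes a factor at most $t\int_Ek\le1$. Therefore $\mathbb EZ_1=O(m^3)\,\mathbb EZ_0$. Since $m^3/(NL)\le\delta^6$, we obtain
$$\mathbb EZ^2\le(1+O(\delta^2))(\mathbb EZ)^2.\tag{13}$$
Thus $\mathbb P(Z>0)\ge1-O(\delta^2)$. □

Theorems 2.1 and 3.1 together identify the threshold.

**Corollary 3.1.** *In the model of Definition 1.1, let $\sigma=n^{-\beta}$ with $0<\beta<1$. There are numbers $a_n$ with $\operatorname{dis}(a_n)\to0$ in probability if and only if $\beta>1/6$.*

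Below the threshold, the same construction produces spurious leaves in the signature.

**Corollary 3.2.** *Under the hypotheses of Theorem 2.1, with $A$ sufficiently large, with probability tending to one,*
$$d_{\mathrm b}(\mathrm{Dgm}(X),\mathrm{Dgm}(T))\ge(n\sigma^6)^{1/5}\log^{-A}n .$$

**Proof.** The preceding proof allows $\delta\to0$, as long as $r\to\infty$. Take $\delta=\Lambda^{-j}$, for an absolute constant $j$ chosen below. By (13) and Markov's inequality, with probability tending to one, $Z\ge\mathbb EZ_0/2$ and $Z_1\le\Lambda m^3\,\mathbb EZ_0$. By Turán's theorem, $T$ then contains at least $Z^2/Z_1\ge cNL/(\Lambda m^3)$ disjoint paths with $2m$ edges.

Root $T$ at its center, which may be the midpoint of an edge. The eccentricity equals the depth plus a constant. By the elder rule, the bars of its superlevel filtration correspond to a decomposition of $T$ into descending paths, each following a deepest descendant.

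Each of the disjoint paths above contains at least $cm$ vertices with a descendant at least $m/2$ levels below. Such vertices lie on bars of length at least $m/3$. There are at least
$$\frac{cNL}{\Lambda m^2}\ge c\Lambda^{4j-1}\ell L$$
of them. By (12), a single bar contains at most $\operatorname{diam}(T)+1\le\Lambda^*\ell L$ vertices. For large $j$, the number of bars of length at least $m/3$ therefore tends to infinity.

The diagram of $X$ has finitely many points off the diagonal, so one of these bars must be matched to the diagonal. After normalization, this costs at least $m/(6\operatorname{diam}T)\ge\ell/(\Lambda^*L)$. □

## 4. Discussion and conclusion

For uniform Poisson samples with independent Laplace errors on the distances, we have determined, up to logarithms, how much noise the MST can absorb while still reproducing the metric of a tree. In the range of Theorem 2.1, its paths are longer than $1/\sigma$ by a factor of about $(n\sigma)^{1/5}$. This factor is asymptotically the same everywhere, so it cancels in a scale-invariant signature such as the normalized centrality.

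Three gaps remain within the model. The threshold is located only up to a power of $\log n$. The upper and lower error bounds have exponents $1/10$ and $1/5$, and the central limit theorem suggests that $1/10$ is correct for the distortion. Above the threshold, we prove that the distances between sample points are not recovered uniformly, but we do not determine the limiting behavior of the diagram.

The proofs use the Laplace law through the differential equation behind (3). We expect the same exponents for Gaussian errors on the distances. Noise on the coordinates of embedded points produces dependent errors and is not covered.

Our estimate of $a_n$ also suggests a conjecture for non-uniform samples. With a smooth positive sampling density $\rho$ and sufficiently small noise satisfying $n\sigma\to\infty$, the MST should measure $\int\rho^{1/5}\,ds$ in place of length. Sparsely sampled branches would then appear too short, which would matter for trajectory inference.
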